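# Sparse decomposition up to the uniqueness limit in linear time, based on a matrix-valued smoothed ℓ⁰ norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $n$ linear equations in $m>n$ unknowns can determine every vector with up to $n/2$ nonzero entries. The smoothed $\ell^0$ algorithm (SL0) was proposed as a fast and noise-tolerant way to approach this limit. We prove that speed, robustness and the limit $n/2$ can be attained together. For every $\varepsilon>0$ and every $k$, we construct deterministically a dictionary with $n\le 2k+\varepsilon m$ rows and a bounded number of nonzero entries in each row and column. We give an algorithm that recovers every $k$-sparse vector using $O(m)$ operations per bit of accuracy. Its $\ell^1$ sensitivity to noise and to inexact sparsity does not depend on $m$. The algorithm applies the Gaussian kernel of SL0 to a matrix whose rank is the $\ell^0$ norm of the unknown vector. The dictionary comes from a Riemann surface modelled on an expander graph. We also answer a question of the authors of SL0 by giving a system on which their algorithm is trapped for every sequence of smoothing parameters.

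**Index Terms.** Sparse decomposition, compressed sensing, smoothed $\ell^0$ norm, real field codes, linear-time decoding, expander graphs.

## I. Introduction

Sparse component analysis, compressed sensing and the decoding of real field codes [2] all lead to the same problem. One observes $x=As+e$, where the dictionary $A$ is $n\times m$ with $n<m$ and $e$ is noise, and one wants the sparse vector $s$. If every $n$ columns of $A$ are independent, which is the Unique Representation Property (URP) of [3], then $As$ determines every $s$ with $k\le n/2$ nonzero entries. No dictionary does better.

Mohimani, Babaie-Zadeh and Jutten [1] proposed to maximize
$$F_\sigma(s)=\sum_i f_\sigma(s_i),\qquad f_\sigma(t)=e^{-t^2/2\sigma^2},$$
on the set $As=x$, for a decreasing sequence of values of $\sigma$. Their experiments suggested that this algorithm, SL0, is very fast, tolerates noise, and works for $k$ close to $n/2$. Their theorems assume that the maximization succeeds. Their error bounds contain the largest norm $M$ of the inverse of a submatrix of $A$, a type of quantity that is exponentially large for random matrices [24]. They asked whether some sequence $\sigma$, or some other family of functions, guarantees escape from local maxima, or whether there is a counterexample. Convergence was later proved for a spline family, at sparsities far below $n/2$ [4].

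The other published methods that we know of each miss one of these goals. Basis Pursuit is stable, but its guarantee for all signals with a Gaussian dictionary is about $k=0.089n$ when $m=2n$ [5]. Expander dictionaries are sparse and have fast, stable decoders, but only for small $k/n$ [6]–[8]. Prony's method and real Reed–Solomon codes reach $n/2$ [9], but their submatrices are exponentially ill-conditioned [10], [11]. Spatial coupling is optimal for typical signals from a known distribution, and gives no guarantee for all signals [12], [13]. Over finite alphabets, Guruswami and Indyk [14] decode close to half the Singleton bound in linear time. Their symbols are long blocks, so their construction does not apply when each real coordinate can be corrupted separately.

We prove that all three goals can be met. For every $\varepsilon>0$ there is a constant $C$ with the following property. For all $m\ge C$ and all $k$, there is an explicit dictionary with $n\le 2k+\varepsilon m$ rows, bounded entries, and at most $C$ nonzero entries per row and column. After $J$ iterations of $O(m)$ operations each, our algorithm returns $\hat s_J$ with
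$$\|\hat s_J-s\|_1\le C\big(2^{-J}\|x\|_1+\|s-s^0\|_1+\|e\|_1\big)\tag{1}$$
for **all** $s$ and $e$. Here $s^0$ is a best $k$-term approximation of $s$. Thus a bit of accuracy costs, up to a constant factor, no more than writing down the answer, at essentially the largest sparsity that any method can handle.

Several ingredients are classical. Locating errors through products of codewords is the error-correcting pair method for algebraic geometry codes [15]. Its spectral form is MUSIC [16]. A spectral gap passes from a graph to a surface modelled on it [23], and it constrains the meromorphic functions on that surface [17], [18]. Our main new estimate, Lemma 4, turns this gap into a sampling inequality with a dimension-free constant. Linear time comes from a second fact: at a single value of $\sigma$, constant precision suffices, and to constant precision all our matrices are sparse.

Section II presents the counterexample, the main idea and the dictionary. Section III states the algorithm, and Section IV contains its analysis.

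## II. Basic Principles of Our Approach

### A. The sequence σ is not enough

**Proposition 1.** For every $n\ge4$ there is a URP system with a 2-sparse solution on which SL0 never leaves its initial point, which is not that solution. This holds for all sequences $\sigma$, all step sizes, and all families of even differentiable functions $f_\sigma$. For the Gaussian family, the initial point is a strict local maximum for every $\sigma$.

*Proof.* Put $q=n-1$ and $m=n+1$. Let the null space of $A$ be spanned by $h=(q,q,-1,\dots,-1)^T$. No entry of $h$ vanishes, so $A$ has the URP. Take $s^0=(q,q+1,0,\dots,0)^T$.

The solution $\hat s=s^0-h=(0,1,\dots,1)^T$ is orthogonal to $h$. It is therefore the minimum $\ell^2$ norm solution, where SL0 starts. On the feasible line,
$$F_\sigma(\hat s+th)=f_\sigma(qt)+f_\sigma(1+qt)+qf_\sigma(1-t).$$
The derivative vanishes at $t=0$, so every projected gradient step is zero. For the Gaussian family, $\sigma^2f_\sigma''(0)=-1$ and $\sigma^2f_\sigma''(1)\le2e^{-3/2}<1/2$. Hence the second derivative $q^2f''_\sigma(0)+(q^2+q)f''_\sigma(1)$ is negative. ∎

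### B. The main idea

The function of [1] can be written as $F_\sigma(s)=\operatorname{tr}f_\sigma(\operatorname{diag}s)$. We compress the diagonal matrix before smoothing it. For a matrix $U$ with $m$ rows and slightly more than $k$ columns, let
$$T(s)=U^T\operatorname{diag}(s)\,U .$$
For our $U$, the rank of $T(s^0)$ is $\|s^0\|_0$. Thus $\operatorname{tr}f_\sigma(T(s^0))$ again gives a smoothed $\ell^0$ norm.

Suppose that the entrywise product of any two columns of $U$ lies in the row space of $A$. Then $T$ is constant on the feasible set. It can be evaluated at any solution, and nothing has to be maximized. As $\sigma\to0$, the rows of $Uf_\sigma(T)$ indexed by the support of $s^0$ tend to zero, which reveals the support.

Polynomials of degree about $k$ have this product property with $n\approx2k$. They are unstable because a polynomial can be exponentially small on half of its nodes. We use functions on a surface with a spectral gap, where this cannot happen.

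### C. The dictionary

Throughout, a *constant* depends only on $\varepsilon$, unless another parameter is named, and $m$ is large. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. We write $|\!|\!|X|\!|\!|$ for the largest absolute row or column sum of $X$. This norm is submultiplicative and dominates $\|X\|$. The rows of $X$ indexed by $E$ form $X_E$. A matrix is *sparse* if the number of nonzero entries in each row and column is bounded by a constant.

If $2k+\varepsilon m\ge m$, take $A=I$ and $\hat s_J=x$. Otherwise put $b=\lceil30/\varepsilon\rceil$, and let $N$ be the least even integer with $bN\ge m$. Then $27N\le\varepsilon m$. Set
$$w=\lceil k/N\rceil+7,\qquad d=2w+9,\qquad z_j=j/b\quad(1\le j\le b).$$
We have $(d+2)N\le2k+27N$, and so $d\le b$. By appending fewer than $2b$ zeros to $s$, we may assume that $m=bN$. Coordinates are indexed by pairs $(j,v)$ with $j\le b$ and $v\le N$.

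By [19], one can construct in polynomial time a 3-regular graph on $N$ vertices whose second eigenvalue is at most $2.9$. For real numbers $t_v$ with mean $\bar t$, it satisfies
$$\sum_v(t_v-\bar t)^2\le10\sum_{\text{edges }uv}(t_u-t_v)^2.\tag{2}$$
Split the edges greedily into five matchings, indexed by $c=1,\dots,5$. Let $\Pi_c$ be the permutation matrix that exchanges the ends of the edges in matching $c$. Then $P_c=(I-\Pi_c)/2$ is a symmetric projector with $|\!|\!|P_c|\!|\!|\le1$. Define
$$\Gamma_c=[3c,\,3c+\tfrac1{20}],\qquad \chi_c(z)=\Big(1-\frac{1}{20(z-3c)}\Big)^{1/2},\qquad Z_c=I+(\chi_c-1)P_c .$$
The function $\chi_c$ is holomorphic and nonzero off the slit $\Gamma_c$. It equals 1 at infinity and changes sign across the slit.

**Lemma 1.** There is an $N\times N$ matrix function $Y$, holomorphic and invertible off the five slits, with the following properties.

1. $Y(\infty)=I$, and $H_c=Z_cY$ extends to a holomorphic invertible function near $\Gamma_c$.
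2. For $z\in[0,1]$, $Y(z)$ is real and $|\!|\!|Y(z)^{\pm1}|\!|\!|\le3/2$.
3. For $z\in[0,1]$ and $\delta>0$, the matrices $Y(z)^{\pm1}$ are within $\delta$, in the norm $|\!|\!|\cdot|\!|\!|$, of polynomials in $P_1,\dots,P_5$ with rational coefficients. These polynomials depend only on $z$ and $\delta$.

*Proof.* This is a small-norm Riemann–Hilbert problem. First regard the $P_c$ as noncommuting letters. We work in the Banach algebra of real formal series in these letters, normed by the sum of the absolute values of the coefficients. We seek
$$Y=I+\sum_cY_c,\qquad Y_c=\sum_{l\ge1}Y_{c,l}(z-3c)^{-l},$$
and give $(Y_c)_c$ the norm $\sum_{c,l}\|Y_{c,l}\|$. Let $[\cdot]_c^-$ keep the negative powers of a Laurent series on the circle $|z-3c|=1$. Consider the equations
$$Y_c=-\big[(\chi_c-1)P_cY\big]_c^-,\qquad c=1,\dots,5.\tag{3}$$
The Laurent coefficients of $\chi_c-1$ have absolute sum $1-\sqrt{19/20}\le1/20$. For $c'\ne c$, the Taylor coefficients of $(z-3c')^{-l}$ at $3c$ have absolute sum at most 1. The right side of (3) is therefore a contraction with ratio at most $1/4$, and its fixed point has norm at most $1/3$.

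For $z\in[0,1]$, it follows that $Y(z)$ and its Neumann inverse are series of norm at most $3/2$. They do not depend on the graph. Substituting the matrices $P_c$ does not increase norms. This proves part 2, and truncation and rounding prove part 3.

After substitution, $Y$ is defined on and outside the five circles. By (3), $Z_cY$ has no negative powers on circle $c$. It is thus the boundary value of a function $H_c$ holomorphic in the disc. By Morera's theorem, $Y=Z_c^{-1}H_c$ continues $Y$ into the slit disc. The function $\det Y\prod_c\det Z_c$ is entire and tends to 1 at infinity, so it equals 1. Hence $Y$ and the $H_c$ are invertible. ∎

For $l\le b$, let $V_l$ be the $l\times b$ Vandermonde matrix $(z_j^i)$, with $0\le i<l$. Put $Q(z)=\prod_c(z-3c-\frac1{20})$, and define
$$B_l=(V_l\otimes I_N)\operatorname{diag}_j\big(Y(z_j)^T\big),\qquad B=B_d,$$
$$R=\operatorname{diag}_j\big(Y(z_j)^{-T}\big)(V_d^\dagger\otimes I_N),\qquad U=u_0\operatorname{diag}_j\big(Q(z_j)I_N\big)B_w^T .$$
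Here $V_d^\dagger$ is the pseudoinverse, so $BR=I$. The constant $u_0>0$ is chosen so that $\|U\|\le1$. The norms $|\!|\!|B|\!|\!|$ and $|\!|\!|R|\!|\!|$ are bounded by constants, and the least singular value of $U$ is at least a constant $u_1>0$.

By Lemma 1, for any constant $\delta>0$ there are sparse rational matrices $\tilde B,\tilde R,\tilde U$ within $\delta$ of $B,R,U$ in the norm $|\!|\!|\cdot|\!|\!|$.

We also need a few rows that bound the sizes of the unknown entries. The next lemma is a coordinatewise version of the collision argument in [8].

**Lemma 2.** For every $\theta\in(0,1)$ there is $\Lambda\ge1$, depending on $\theta$ and $\varepsilon$, for which the following matrix $G$ can be constructed in polynomial time. It is nonnegative, has $m$ columns and at most $N$ rows, has column sums 1, and has at most $\Lambda$ nonzero entries per row and column. For every $h\in\mathbb R^m$ there is $\zeta\ge0$ with $\|\zeta\|_1\le\theta\|h\|_1$ and
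$$|h_i|\le\frac{\Lambda\|h\|_1}{m}+\sum_{j:\,G_{ji}\ne0}|(Gh)_j|+\zeta_i\qquad(1\le i\le m).\tag{4}$$

*Proof.* We use the lossless expanders of [20]; see also [21]. There are $\Delta$ and $\gamma_0>0$, independent of $m$, and a bipartite graph constructible in polynomial time, as follows. It has $m$ left vertices of degree $\Delta$ and at most $N/2$ right vertices. Any $l\le2k_0$ left vertices, where $k_0=\lfloor\gamma_0m\rfloor$, have at least $(1-\theta/4)\Delta l$ neighbours.

Redirect repeated edges so that the graph is simple. Split each right vertex into as few vertices of degree at most $2b\Delta$ as possible. This preserves expansion and adds at most $N/2$ vertices. Let $G$ be the adjacency matrix divided by $\Delta$.

Order the coordinates so that $|h_1|\ge|h_2|\ge\cdots$. For $i>k_0$, (4) holds with $\zeta_i=0$ once $\Lambda\ge1/\gamma_0$.

Let $\mathcal N$ be the set of neighbours of $\{1,\dots,k_0\}$. At each $j\in\mathcal N$, call the edge from the smallest index *leading*. Let $c_i$ count the nonleading edges from $i$ into $\mathcal N$. Then
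$$\sum_{i\le l}c_i\le\theta\Delta l/2\quad\text{for all }l.$$
For $l\le k_0$, this follows from the expansion of $\{1,\dots,l\}$. For $l>k_0$, cover $\{k_0+1,\dots,l\}$ by at most $l/k_0$ blocks of size at most $k_0$, and apply expansion to each block together with $\{1,\dots,k_0\}$. Summation by parts gives $\sum_ic_i|h_i|\le\theta\Delta\|h\|_1/2$.

For a leading edge $(i,j)$,
$$|h_i|\le\Delta|(Gh)_j|+\sum_{(l,j)\text{ nonleading}}|h_l|.$$
For $i\le k_0$, sum this over the $\Delta-c_i$ leading edges of $i$, add $c_i|h_i|$, and divide by $\Delta$. We obtain (4) with $\|\zeta\|_1\le(2/\Delta)\sum_ic_i|h_i|\le\theta\|h\|_1$. ∎

Let $G_1$ be the matrix of Lemma 2 for the value $1/4$. Let $G_2$ be the one for a small constant $\theta$. **The dictionary** is
$$A=\begin{pmatrix}\tilde B\\G_1\\G_2\end{pmatrix}.\tag{5}$$
It is sparse, its entries lie in a finite set of rationals depending only on $\varepsilon$, and it has $n\le(d+2)N\le2k+\varepsilon m$ rows. For $\delta\le1$, its absolute column sums are at most a constant $a\ge1$ that does not depend on $\theta$ or $\delta$. We split $y\in\mathbb R^n$ as $(y^0,y^1,y^2)$ according to (5).

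## III. The Final Algorithm

The algorithm is given in Fig. 1. Its parameters are constants, fixed in Section IV-C. If $x=0$, it returns 0.

> **Outer loop.** Put $\hat s_0=0$ and $\sigma_0=2K\|x\|_1/m$. For $j=0,\dots,J-1$:
>
> - Compute $\hat s_j+\sigma_j\,\mathrm{Inner}\big((x-A\hat s_j)/\sigma_j\big)$.
> - Set to zero the entries of modulus at most $\sigma_j/4$. Call the result $\hat s_{j+1}$.
> - Put $\sigma_{j+1}=\sigma_j/2$.
>
> **Inner$(y)$.** If $\|y\|_1>(a+1)m$, return 0. Otherwise:
>
> 1. Put $\beta_i=\Lambda+\sum_{j:\,(G_2)_{ji}\ne0}|y^2_j|$ for each $i$.
> 2. Obtain $\bar r$ from $\tilde Ry^0$ by setting to zero the entries of modulus above $\Lambda_2$.
> 3. Put $T=\tilde U^T\operatorname{diag}(\bar r)\tilde U$ and $W=\big(I-T^2/(2\tau^2L)\big)^L$. Let $\phi_i$ be the Euclidean norm of row $i$ of $\tilde UW$.
> 4. Put $\hat S=\{i:\phi_i\le\kappa\}\cup\{i:\beta_i>b\Lambda_1\}$. Let $\mathcal B$ be the box of vectors $q$ supported on $\hat S$ with $|q_i|\le\beta_i$.
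> 5. Put $q^0=0$. Obtain $q^{l+1}$ by clipping $q^l-\mu\operatorname{diag}(\beta)A^T\operatorname{sign}(Aq^l-y)$ to $\mathcal B$. Return the average of $q^0,\dots,q^{L-1}$.

*Fig. 1. The final algorithm.*

**Remark 1.** The matrix $W$ is a polynomial version of the Gaussian kernel $f_\tau(T)$. In the units of the signal, its width at iteration $j$ is $\tau\sigma_j$. The decrease factor of $\sigma$ is $1/2$, however close $k$ is to $n/2$.

**Remark 2.** Every matrix in Fig. 1 is formed from sparse matrices by a constant number of sums and products. It is therefore sparse and can be computed in $O(m)$ operations. One outer iteration costs $O(m)$ arithmetic operations and comparisons.

**Remark 3.** The algorithm does not use the noise level. Continuing after $\sigma_j$ has fallen below that level does not invalidate (1).

## IV. Theoretical Analysis of the Algorithm

### A. A sampling inequality

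Put $\omega_c=(z-3c)\chi_c$, so that $\omega_c^2=(z-3c)(z-3c-\frac1{20})$. Let $\mathcal H_D$ be the space of $\mathbb C^N$-valued functions $f$ that are holomorphic off the slits, are $O(|z|^D)$ at infinity, and near each $\Gamma_c$ have the form
$$f=g_++\omega_cg_-,\qquad g_\pm\text{ holomorphic},\qquad\Pi_cg_\pm=\pm g_\pm.\tag{6}$$
Write $\operatorname{ev}f=(f_v(z_j))_{j,v}$.

Take $N$ copies of the plane, one for each vertex. For each edge $uv$ in matching $c$, cut sheets $u$ and $v$ along $\Gamma_c$ and glue them crosswise. The result is a connected Riemann surface $X$. By (6), the components $f_v$ form a single holomorphic function on $X$.

**Lemma 3.**

1. The range of $U$ is contained in $\operatorname{ev}\mathcal H_{w+4}$.
2. Each $h\in\operatorname{null}(B_l)$ has the form $h_{j,v}=\lambda_jf_v(z_j)$ with $f\in\mathcal H_{b-l+4}$, where the $\lambda_j$ are nonzero constants.
3. If $Bh=0$, then $U^T\operatorname{diag}(h)U=0$.

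*Proof.* Near $\Gamma_c$ we have $Y=Z_c^{-1}H_c$ and $Y^{-T}=Z_cH_c^{-T}$. Moreover,
$$(z-3c-\tfrac1{20})Z_c^{-1}=(z-3c-\tfrac1{20})(I-P_c)+\omega_cP_c,$$
$$(z-3c)Z_c=(z-3c)(I-P_c)+\omega_cP_c .$$
Put $Q_*(z)=\prod_c(z-3c)$. For a vector polynomial $g$ of degree less than $l$, both $QYg$ and $Q_*Y^{-T}g$ therefore lie in $\mathcal H_{l+4}$. This proves part 1.

The null space of $V_l$ consists of the vectors $\big(g(z_j)/\prod_{i\ne j}(z_j-z_i)\big)_j$ with $\deg g<b-l$. Part 2 follows, with $\lambda_j^{-1}=Q_*(z_j)\prod_{i\ne j}(z_j-z_i)$.

The form (6) is preserved by entrywise products. So the product of two columns of $U$ is $\operatorname{ev}f$ for some $f\in\mathcal H_{2w+8}$ that is real on $[0,1]$. Near $\Gamma_c$,
$$Y^{-1}f=H_c^{-1}\big(g_++(z-3c-\tfrac1{20})g_-\big).$$
Thus $Y^{-1}f$ is entire, and it is a real polynomial of degree at most $2w+8<d$. Hence $\operatorname{ev}f$ lies in the range of $B^T$, which proves part 3. ∎

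For $0<p\le1$, write $\|h\|_p^p=\sum_i|h_i|^p$. This quantity is subadditive, and
$$\|h\|_p^p\le m\big(\|h\|_1/m\big)^p\le m\big(\|h\|/\sqrt m\big)^p.\tag{7}$$

**Lemma 4.** There are constants $p\in(0,1]$ and $C_1$ such that, for $D\le b$, $f\in\mathcal H_D$, and every set $E$ of at least $(D+2)N$ coordinates,
$$\|\operatorname{ev}f\|_p^p\le C_1\|(\operatorname{ev}f)_E\|_p^p .$$

*Proof.* Assume $f\ne0$ and $pb\le1$. Put $\psi=|f|^{p/2}$ on $X$. Let $X_\varrho$ be the part of $X$ over $|z|<\varrho$, with planar area on each sheet. Below, $c_1,c_2,\dots$ are absolute constants.

*Step 1: zeros.* Since $X$ is connected, no $f_v$ vanishes identically. By (6), $\prod_vf_v$ is entire. It is therefore a nonzero polynomial of degree at most $DN$, and $f$ has at most $DN$ zeros.

*Step 2: energy.* For $\varrho>16$, let $\Theta(\varrho)$ be the sum over all sheets of the mean of $\psi^2$ on $|z|=\varrho$. Away from the zeros, $\nabla^2(\psi^2)=4|\nabla\psi|^2$. If the circle carries no zero, Green's formula gives the Hardy–Stein identity
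$$4\int_{X_\varrho}|\nabla\psi|^2=2\pi\varrho\,\Theta'(\varrho).$$
A circle of radius $t$ about a zero, in a local coordinate, contributes $O(t^p)$, which vanishes in the limit. Branch points contribute nothing, because the formula is conformally invariant.

The functions $|f_v(z)/z^D|^p$ are subharmonic for $|z|>16$, including at infinity. Hence $\varrho^{-pD}\Theta(\varrho)$ is nonincreasing. It follows that $\varrho\Theta'\le pD\,\Theta$, and that $\Theta(\varrho)\le2\Theta(\varrho')$ for $17\le\varrho'\le\varrho\le33$. Choose a zero-free circle with $\varrho\in[32,33]$, and average over $\varrho'\in[17,32]$. We get
$$\int_{X_{32}}|\nabla\psi|^2\le c_1pb\int_{X_{32}}\psi^2.\tag{8}$$

*Step 3: spectral gap.* Let $\bar\psi$ be the mean of $\psi$ on $X_{32}$. We claim that
$$\int_{X_{32}}(\psi-\bar\psi)^2\le c_2\int_{X_{32}}|\nabla\psi|^2.\tag{9}$$
Let $t_v^\pm$ be the means of $\psi$ on the upper and lower half-discs of sheet $v$. Let $\mathcal E_v$ be the integral of $|\nabla\psi|^2$ over both half-discs.

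The unit disc on sheet $v$ overlaps both of them in sets of fixed area. For an edge $uv$ in matching $c$, consider the disc with diameter $\Gamma_c$ whose upper half is on sheet $u$ and whose lower half is on sheet $v$. It is a disc in $X$, and it also has overlaps of fixed area. Poincaré's inequality on these convex domains gives
$$(t_v^+-t_v^-)^2\le c_3\mathcal E_v,\qquad(t_u^+-t_v^-)^2\le c_3(\mathcal E_u+\mathcal E_v).$$
Apply (2) to the numbers $t_v^+$, and then Poincaré's inequality on each half-disc. This proves (9).

Scale $f$ so that $\bar\psi=1$, and require $c_1c_2pb\le1/2$. Then (8) and (9) give
$$\int_{X_{32}}\psi^2\le c_4N,\qquad\int_{X_{32}}\big((\psi-1)^2+|\nabla\psi|^2\big)\le c_5pbN.\tag{10}$$

*Step 4: the nodes.* The $m$ open discs of radius $1/(2b)$ about the nodes $(z_j,v)$ are disjoint. Since $\psi^2$ is subharmonic, (10) gives
$$\|\operatorname{ev}f\|_p^p\le c_6b^2N.$$

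Consider one such disc $\Omega$, with centre $o$, that contains no zero. On it, $f^{p/2}$ has a holomorphic branch $g$, with $|g|=\psi$ and $|g'|=|\nabla\psi|$. The power series of $g$ shows that $\int_\Omega|g-g(o)|^2\le\int_\Omega|g'|^2$. Hence
$$\frac{\pi}{4b^2}\,(\psi(o)-1)^2\le2\int_\Omega\big((\psi-1)^2+|\nabla\psi|^2\big).$$
By (10), at most $c_7pb^3N$ zero-free discs have $\psi(o)<1/2$. Choose $p$ so that also $c_7pb^3\le1$. With Step 1, at most $(D+1)N$ nodes have $\psi<1/2$. Therefore $\|(\operatorname{ev}f)_E\|_p^p\ge N/4$. ∎

The weights $\lambda_j$ and $Q(z_j)$ are nonzero constants. Lemmas 3 and 4 thus give the following.

**Corollary 1.** There is a constant $C_2$ such that $\|h\|_p^p\le C_2\|h_E\|_p^p$ in each of these cases:

1. $h\in\operatorname{range}(U)$ and $|E|\ge(w+6)N$.
2. $U^Th=0$ and $|E^c|\le(w-6)N$.
3. $Bh=0$ and $|E^c|\le(d-6)N$.

### B. Conditioning of the dictionary

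**Lemma 5.** For every $\gamma>0$ there is $\eta(\gamma)>0$, depending only on $\gamma$ and $\varepsilon$, with the following property. If $|E|\ge(w+6)N$ or $|E|\le(w-6)N$, then at most $\gamma m$ of the $\min(|E|,wN)$ singular values of $U_E$ are smaller than $\eta(\gamma)$.

*Proof.* A subspace of $\mathbb R^m$ of dimension $l$ contains a vector $h$ with $\|h\|_\infty\le1$ and at least $l$ entries equal to $\pm1$. Indeed, any extreme point of its intersection with the cube will do. For this vector, $l\le\|h\|_p^p$ and $\|h\|\le\sqrt m$.

Suppose that $l$ singular values are smaller than $\eta$. If $|E|\ge(w+6)N$, choose $h$ as above in the image under $U$ of the corresponding right singular space. Then $\|h_E\|\le(\eta/u_1)\sqrt m$. By Corollary 1 and (7), $l\le C_2(\eta/u_1)^pm$.

If $|E|\le(w-6)N$, choose $h$ in the corresponding left singular space, extended by zero outside $E$. Then $\|U^Th\|\le\eta\sqrt m$. The projection $h'$ of $h$ onto $\operatorname{null}(U^T)$ satisfies $\|h-h'\|\le(\eta/u_1)\sqrt m$. Since $h$ vanishes on $E^c$,
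$$l\le\|h-h'\|_p^p+C_2\|h'_{E^c}\|_p^p\le(1+C_2)(\eta/u_1)^pm .$$
In both cases, a small enough $\eta$ gives $l\le\gamma m$. ∎

**Theorem 1.** There is a constant $K\ge1$, independent of $\theta$ and $\delta$, such that the following holds whenever $\delta\le1/K$. For all $h\in\mathbb R^m$ and all $S$ with $|S|\le(d-6)N$,
$$\|h\|_1\le K\big(\|h_{S^c}\|_1+\|Ah\|_1\big).\tag{11}$$
This covers every $S$ with $|S|\le\max(2k,\,n-\varepsilon m)$.

*Proof.* Normalize $\|h\|_1=m$, and define $t$ by
$$tm=\|h_{S^c}\|_1+\|Bh\|_1+\|G_1h\|_1 .$$
We show that $t$ is at least a positive constant. Let $\Lambda_0$ be the constant of Lemma 2 for $G_1$. We may assume $t\le1/(4\Lambda_0)$. Summing (4) gives
$$\sum_i(|h_i|-\Lambda_0)_+\le\Lambda_0tm+m/4\le m/2 .$$
Consequently,
$$\|h\|_p^p\ge\Lambda_0^{p-1}\sum_i\min(|h_i|,\Lambda_0)\ge\Lambda_0^{p-1}m/2 .$$

On the other hand, $h'=h-RBh$ satisfies $Bh'=0$ and $\|h-h'\|_1\le|\!|\!|R|\!|\!|\,tm$. By Corollary 1 and (7),
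$$\|h\|_p^p\le(1+C_2)\|h-h'\|_p^p+C_2\|h_{S^c}\|_p^p\le C_3t^pm$$
for a constant $C_3$. Hence $t\ge2/K$ for a suitable constant $K$.

Replacing $B$ by $\tilde B$ changes $t$ by at most $\delta\le1/K$. This proves (11). Finally, $(d-6)N\ge2k$ and $(d-6)N\ge n-8N$. ∎

**Remark 4.** Theorem 1 replaces the constant $M$ of [1] by one that does not depend on the dimension. It also shows that every submatrix formed by at most $n-\varepsilon m$ columns of the explicit matrix $A$ has Euclidean condition number $O(\sqrt m)$. Related explicit constructions, with much larger redundancy, are studied in [25].

### C. Convergence analysis, including the noisy case

We now fix the parameters. The constants $a$ and $K$ are already known. Let $c_0$ be a constant with $c_0\ge(|\!|\!|R|\!|\!|+1)(a+2)$. Choose the following positive constants in the order listed:

1. $\kappa\le\min\big(1,\ \eta(\tfrac1{2b})/(6\sqrt b)\big)$ and $\theta=\big[4b\big((8a+3)K+4\big)\big]^{-1}$.
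2. $\Lambda$, the constant of Lemma 2 for this $\theta$. Then $\Lambda_1=(a+2)\Lambda$ and $\mu=\theta/(a^2\Lambda_1)$.
3. $\gamma=\theta\kappa^2/(12b\Lambda_1)$, $\ \eta=\eta(\gamma)$, $\ \tau\le\eta\theta\sqrt\gamma/2$, and $\Lambda_2=2c_0/\gamma$.
4. An integer $L\ge\max\big(8\Lambda_2^2/\tau^2,\ \Lambda_1/(\mu\theta)\big)$.
5. $\delta\le\min\big(1/(2K),\ \theta/\Lambda,\ \kappa/2,\ \tau/(4\Lambda_2)\big)$.

All of them can be taken rational. Whenever Inner passes its initial test, $\sum_i\beta_i\le\Lambda_1m$. Hence
$$\|\mathrm{Inner}(y)\|_1\le\Lambda_1m\quad\text{for every }y.\tag{12}$$

In the next two lemmas we assume that
$$\|r\|_0\le(w-6)N,\qquad\|r\|_1\le m,\qquad\|y-Ar\|_1\le\delta m.\tag{13}$$
The initial test is then passed.

**Lemma 6.** Under (13), $|\hat S|\le(w+7)N$, and some $r^*\in\mathcal B$ satisfies $\|r-r^*\|_1\le4\theta m$.

*Proof.* *Step 1: the matrix $T$.* Write $\tilde Ry^0=RBr+g$, where
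$$g=R(y^0-Br)+(\tilde R-R)y^0 .$$
Then $\|g\|_1\le c_0\delta m$ and $\|\tilde Ry^0\|_1\le c_0m$. Since $RBr-r\in\operatorname{null}(B)$, Lemma 3 gives
$$U^T\operatorname{diag}(\tilde Ry^0)U=U^T\operatorname{diag}(r+g)U .$$
Step 2 of Inner changes at most $\gamma m/2$ entries. At most $\gamma m/2$ entries of $g$ exceed $\delta\Lambda_2$ in modulus. Replacing $U$ by $\tilde U$ in $U^T\operatorname{diag}(\bar r)U$ costs at most $3\delta\Lambda_2$ in norm. Therefore
$$T=T_0+T_1+T_2,\qquad T_0=U^T\operatorname{diag}(r)U,\quad\operatorname{rank}T_1\le\gamma m,\quad\|T_2\|\le\tau.\tag{14}$$

Also $\|T\|\le4\Lambda_2$, so $T^2\preceq2\tau^2L\,I$. On an eigenvector of $T$ with eigenvalue $\lambda$, the eigenvalue of $W$ lies between $(1-\lambda^2/2\tau^2)_+$ and $e^{-\lambda^2/2\tau^2}$. In particular, $0\preceq W\preceq I$ and $\|TW\|\le\tau$. The norm of row $i$ of $UW$ differs from $\phi_i$ by at most $\delta\le\kappa/2$.

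*Step 2: few coordinates are selected.* Since $\gamma m\le N$, the null space of $T_0+T_1$ has dimension at least $N$. So $T$ has at least $N$ eigenvalues in $[-\tau,\tau]$. Let $P$ be the projector onto the span of their eigenvectors. Then $W^2\succeq P/4$.

Let $E=\{i:\phi_i\le\kappa\}$, and suppose that $|E|\ge(w+6)N$. Put $\eta_0=\eta(\frac1{2b})$. By Lemma 5, the range of $P$ contains a subspace of dimension at least $N/2$ on which $\|U_Eh\|\ge\eta_0\|h\|$. Thus
$$\eta_0^2N/8\le\|U_EW\|_F^2\le4\kappa^2m\le\eta_0^2N/9,$$
a contradiction. At most $N$ indices have $\beta_i>b\Lambda_1$. Hence $|\hat S|\le(w+7)N$.

*Step 3: few significant coordinates are missed.* Let $S$ be the support of $r$, and let
$$S'=\{i:|r_i|>\theta,\ \phi_i>\kappa\}.$$
Put $F=\operatorname{diag}(r_S)U_SW$. By (14),
$$U_S^TF=T_0W=(T-T_2)W-T_1W.$$
This is a matrix of norm at most $2\tau$ plus one of rank at most $\gamma m$.

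By Lemma 5, a truncated pseudoinverse $H$ of $U_S^T$ satisfies $\|H\|\le1/\eta$ and $\operatorname{rank}(I-HU_S^T)\le\gamma m$. So $F$ is a matrix of norm at most $2\tau/\eta$ plus one of rank at most $2\gamma m$.

Restrict $F$ to the rows in $S'$, and divide row $i$ by $r_i$. The result is $U_{S'}W$. All but at most $2\gamma m$ of its singular values are at most $2\tau/(\eta\theta)\le\sqrt\gamma$, and none exceeds 1. Thus
$$|S'|\kappa^2/4\le\|U_{S'}W\|_F^2\le3\gamma m,\qquad\text{so}\qquad b\Lambda_1|S'|\le\theta m .$$

*Step 4: the vector $r^*$.* By (4) and (13),
$$\sum_i(|r_i|-\beta_i)_+\le\theta m+\Lambda\delta m\le2\theta m .$$
Let $r^*$ be $r$ clipped to $\mathcal B$. An index outside $\hat S$ either has $|r_i|\le\theta$, or belongs to $S'$ and has $\beta_i\le b\Lambda_1$. Therefore
$$\|r-r^*\|_1\le2\theta m+\sum_{i\notin\hat S}\min(|r_i|,\beta_i)\le4\theta m.\qquad∎$$

**Lemma 7.** Under (13), $\|\mathrm{Inner}(y)-r\|_1\le m/(4b)$.

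*Proof.* Let
$$\Phi(q)=\|Aq-y\|_1,\qquad\Psi(q)=\sum_i(q_i-r_i^*)^2/\beta_i .$$
By Lemma 6, $\Phi(r^*)\le(4a+1)\theta m$. Also $\Psi(0)\le\sum_i\beta_i\le\Lambda_1m$.

The vector $A^T\operatorname{sign}(Aq^l-y)$ is a subgradient of $\Phi$ at $q^l$, and its entries have modulus at most $a$. Clipping to $\mathcal B$ does not increase $\Psi$. Hence
$$\Psi(q^{l+1})\le\Psi(q^l)-2\mu\big(\Phi(q^l)-\Phi(r^*)\big)+\mu^2a^2\Lambda_1m .$$
Sum over $l$ and use convexity. The output $\bar q$ satisfies
$$\Phi(\bar q)-\Phi(r^*)\le\Lambda_1m\Big(\frac1{2\mu L}+\frac{\mu a^2}2\Big)\le\theta m .$$

The vector $\bar q-r^*$ is supported on $\hat S$, and $w+7\le d-6$. Theorem 1 gives
$$\|\bar q-r^*\|_1\le K\big(\Phi(\bar q)+\Phi(r^*)\big)\le(8a+3)K\theta m .$$
Add $\|r-r^*\|_1\le4\theta m$ and use the definition of $\theta$. ∎

**Theorem 2.** For every $\varepsilon>0$ there is a constant $C$ such that the following holds for all $m\ge C$ and $1\le k\le m$. The dictionary of Section II-C is computed deterministically in time polynomial in $m$. It has at most $2k+\varepsilon m$ rows, entries of modulus at most $C$, and at most $C$ nonzero entries per row and column. For all $s\in\mathbb R^m$, $e\in\mathbb R^n$ and $J\ge1$, the algorithm, given $x=As+e$, uses at most $CJm$ operations, and its output satisfies (1).

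*Proof.* Only (1) remains to be shown. Put
$$\nu=\|x-As^0\|_1\le a\|s-s^0\|_1+\|e\|_1 .$$
By Theorem 1,
$$\|s^0\|_1\le K(\|x\|_1+\nu)=\sigma_0m/2+K\nu.\tag{15}$$
This settles the case $x=0$. Otherwise, let $j_*$ be the first $j$ with $\nu>\delta\sigma_jm$, or $\infty$ if there is none.

If $j_*>0$, we claim that for all $j\le j_*$,
$$\|s^0-\hat s_j\|_1\le\sigma_jm,\qquad\|s^0-\hat s_j\|_0\le k+N.\tag{16}$$
For $j=0$, this follows from (15) and $K\delta\le1/2$.

Suppose that (16) holds for some $j<j_*$. Since $k+N\le(w-6)N$, the vectors
$$r=(s^0-\hat s_j)/\sigma_j,\qquad y=(x-A\hat s_j)/\sigma_j$$
satisfy (13). By Lemma 7, the updated vector is within $\sigma_jm/(4b)$ of $s^0$ in $\ell^1$ norm. So at most $m/b=N$ of its entries outside the support of $s^0$ exceed $\sigma_j/4$ in modulus. Thresholding adds at most $\sigma_jm/4$ to the error. This proves (16) for $j+1$.

If $J<j_*$, then (16) gives $\|\hat s_J-s^0\|_1\le2^{1-J}K\|x\|_1$.

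If $J\ge j_*$, then $\sigma_{j_*}m<\nu/\delta$. By (16), or by (15) when $j_*=0$, we have $\|\hat s_{j_*}-s^0\|_1\le\nu/\delta$. By (12), iteration $j$ moves the estimate by at most $(\Lambda_1+1)\sigma_jm$. All later moves therefore add up to at most $2(\Lambda_1+1)\nu/\delta$.

In both cases, adding $\|s-s^0\|_1$ gives (1). ∎

**Remark 5.** Some excess over $2k$ rows is necessary. If $2k\le n<m$, take a nonzero null vector $h$ with at most $n+1$ nonzero entries. Write $h=h^1+h^2+h^3$, where $h^1$ holds its $k$ largest entries and $h^2$ the next $k$. The signals $h^1+h^3$ and $-h^2$ give the same data. Applying (1) to both, with $J\to\infty$, gives
$$\|h\|_1\le C\|h^3\|_1\le C\,\frac{n+1-2k}{n+1}\,\|h\|_1 .$$
So (1) forces $n+1-2k\ge(n+1)/C$, for any dictionary and any decoder.

**Remark 6.** The null space of $A$ is a real low-density parity-check code. Applying Theorem 2 to the syndrome corrects any $k$ gross errors, in the presence of small noise on all coordinates, at rate at least $1-2k/m-\varepsilon$. This is a scalar, real counterpart of the decoding result of [14].

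### D. Very sparse vectors

When $k\ll m$, the term $\varepsilon m$ dominates. One more expander then makes the constant in the usual bound $n=O(k\log(m/k))$ arbitrarily small.

**Corollary 2.** For every $\varepsilon>0$ there is $C$ such that, for all $m\ge C$ and $1\le k\le m$, some dictionary with
$$n\le2k+\varepsilon k\big(1+\ln(m/k)\big)$$
rows and absolute column sums at most $C$ admits a decoder that satisfies (1). The decoder uses at most $CJm(1+\ln(m/k))$ operations.

*Proof.* Let $K_1$ be a large constant. If $m/k\le K_1$, apply Theorem 2 with $\varepsilon/K_1$.

Otherwise, put $\Delta=\lfloor(\varepsilon/3)\ln(m/k)\rfloor$ and $K_0=\lceil180\exp(160/\varepsilon)\rceil$. Give each of $m$ left vertices $\Delta$ distinct random neighbours among $K_0\Delta k$ right vertices. The probability that some set of $l\le3k$ left vertices has fewer than $0.95\Delta l$ neighbours is at most
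$$\sum_{l=1}^{3k}\Big[\frac{3m}l\Big(\frac{60l}{K_0k}\Big)^{\Delta/20}\Big]^l\le\sum_{l\ge1}(k/m)^l<1 .$$
Fix a graph with no such set, and let $G$ be its adjacency matrix divided by $\Delta$.

We use two known facts about such graphs. First, $\|Gs^0\|_1\ge0.9\|s^0\|_1$ [8]. Second, given any $y$, iterative median thresholding finds $s^0$ to within $2^{-J}\|s^0\|_1+O(\|y-Gs^0\|_1)$ in $\ell^1$ norm, using $O(J\Delta m)$ operations [22, Ch. 13].

The vector $Gs^0$ is $\Delta k$-sparse. Let $A'$ be the dictionary of Theorem 2 for length $K_0\Delta k$, sparsity $\Delta k$ and slack $1/K_0$. It has at most $3\Delta k$ rows. Use the dictionary $A'G$. Estimate $Gs^0$ by Theorem 2, and then apply median thresholding. By Theorem 1 and the first fact, $\|s^0\|_1=O(\|x\|_1+\|x-A'Gs^0\|_1)$. This gives (1). ∎

## V. Conclusions

We have shown that sparse decomposition can be fast, robust to noise, and valid for all signals up to the uniqueness limit, with an explicit sparse dictionary. No choice of the sequence $\sigma$ makes the original SL0 succeed on every URP system. Applying its Gaussian kernel to the matrix $U^T\operatorname{diag}(s)U$ removes the nonconvex search, and a spectral gap makes the resulting algorithm stable. It is then enough to halve $\sigma$ at each iteration and to spend $O(m)$ operations on it.

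The result has three limits. The dictionary is designed, so the theorem does not apply to a mixing matrix imposed by an application. The dimension-free error bound is in the $\ell^1$ norm. Finally, the constants grow very rapidly as $\varepsilon\to0$. We have run no experiments and do not claim that the algorithm is practical as it stands.

Two questions remain open. One is the best dependence of $C$ on $\varepsilon$, for which Remark 5 gives only a lower bound of order $k/(\varepsilon m)$. The other is whether a dimension-free $\ell^2$ bound can be achieved at the same speed.
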